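\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\title{On the Information Capacity of Self-Supervised Representations: \\ A Dimension Law for Arbitrary Augmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
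Self-supervised learning seeks representations that are informative and nearly invariant to augmentation. We determine how much information such a representation can hold in $d$ dimensions, for every data distribution and augmentation whose two views share a finite amount of information $I$. Let $\iota(t)$ be the pointwise mutual information between a view and the result of re-augmenting it $t$ times, and put
\[
\Psi(d)=\E\min_{t=1,2,4,\dots}\Big[\iota(t)+\frac d2\log t\Big].
\]
We prove that the capacity of a $d$-dimensional representation and the optimal population InfoNCE value both equal $\Psi(d)$ up to $(\frac d2+1)\log(2+I)+O(d)$. An error of $\frac d2\log I-O(d)$ does occur. Every family of augmentation models therefore has a critical dimension, possibly fractional: larger widths lose a bounded amount of information and smaller widths lose an unbounded amount. A second law relates the capacity to the cross-correlation spectrum used by Barlow Twins. It shows that exponentially many decorrelated, nearly invariant features can all be functions of a few coordinates.
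\end{abstract}

\section{Introduction}

Joint-embedding methods for self-supervised learning (SSL) send two augmented views of an input to nearby points of $\R^d$ while keeping the embedding from collapsing. Contrastive methods do this with the InfoNCE loss \cite{oord,chen}. Barlow Twins \cite{zbontar} does it by pushing a cross-correlation matrix toward the identity. In both cases the width $d$ is chosen by experiment.

Zhang \cite{zhang} proposed comparing such methods by their \emph{representation efficiency}, the ratio of an intrinsic dimension to the width. There, an embedding is the mean of a Gaussian distribution and the intrinsic dimension is read from its Fisher Information Matrix (FIM). That matrix is the same for every encoder, including a constant one, so the resulting ratio cannot distinguish between methods. The question behind the proposal remains: how many dimensions do the data and the augmentation require, and which objective manages with that many?

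Existing results answer parts of this question. Li et al.\ \cite{li} bound the InfoNCE approximation error of two separate encoders from above by a spectral tail of the pointwise mutual information, assuming a bounded density ratio. Vock et al.\ \cite{vock} characterize when a finite weighted InfoNCE problem has zero error. The effect of width on retrieval and on triplet accuracy is studied in \cite{bangachev,arvanitakis}. Gulati et al.\ \cite{gulati} estimate a task-relevant dimension from the width at which InfoNCE saturates, and show that the answer depends on the critic. We know of no earlier result that determines the optimal value from both sides, at every width and for general data.

This paper gives such a result for shared encoders. It has three parts.
\begin{enumerate}
\item We define an \emph{information profile} $\Psi$ that depends only on how quickly repeated augmentation destroys information. It gives the capacity of $d$ dimensions and the optimal InfoNCE value up to a logarithmic error (Theorem~\ref{thm:main}), and the order of this error is optimal (Proposition~\ref{prop:sharp}). No manifold, smoothness or small-noise assumption is needed.
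\item We deduce that InfoNCE has optimal representation efficiency, and that there is a sharp threshold in the width between bounded and unbounded loss of information (Corollary~\ref{cor:eff}).
\item We relate the capacity to the cross-correlation matrices available to Barlow Twins (Theorem~\ref{thm:spectral}). The number of nearly invariant decorrelated features grows exponentially with the contrastive information (Corollary~\ref{cor:bt}).
\end{enumerate}

The closest mathematical work concerns graphs. Krauthgamer and Lee \cite{kl} embed graphs of polynomial growth into lattices of bounded dimension. Lee \cite{lee} bounds the spectral dimension of a unimodular graph by the volume growth of metrics with unit mean-square edge length. He shows that the bound can be reversed under a homogeneity condition, but not in general. Measuring information along the path of the walk is what allows our main theorem to be two-sided without homogeneity. The proof borrows Markov type \cite{ball}, the control of transition kernels by entropy increments \cite{ek,bdky}, summation over scales \cite{assouad}, and the potential-theoretic method for random projections \cite{hk}.

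\section{Theoretical Framework}

Logarithms are natural and widths are positive integers. The letter $\kappa$ denotes an absolute constant that may change from line to line.

\subsection{Augmented Views as a Statistical Manifold}

\begin{assumption}[Two-View Model]\label{as:model}
A source $S$ generates two views $X^A,X^B\in\mathcal X$ that are independent and identically distributed given $S$. All spaces are standard Borel, and $I:=I(X^A;X^B)$ is finite.
\end{assumption}

This is our only standing assumption. Write $X$ for a single view, $\mu$ for its law, and $P(x,\cdot)$ for the law of $X^B$ given $X^A=x$. Thus $P$ draws a source from the posterior and augments it again. The operator $P$ on $L^2(\mu)$ is self-adjoint, and its spectrum lies in $[0,1]$ because $\langle u,Pu\rangle=\E(\E[u(X)\mid S])^2$.

Let $X_0,X_1,\dots$ be the stationary Markov chain with kernel $P$. For $t\ge1$ we have $I_t:=I(X_0;X_t)\le I$, so $(X_0,X_t)$ has a density $p_t$ with respect to $\mu\otimes\mu$. For $j\ge0$ put
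\begin{equation}\label{eq:iota}
\iota_j=\log p_{2^j}(X_0,X_{2^j}),\qquad\text{so that}\qquad \E\iota_j=I_{2^j},\qquad \E e^{-\iota_j}\le1 .
\end{equation}
For each $t$, the densities $p_t(x,\cdot)$ form a statistical model indexed by $x$. We equip it with the Hellinger distance
\[
h_t(x,y)=\big\|\sqrt{p_t(x,\cdot)}-\sqrt{p_t(y,\cdot)}\big\|_{L^2(\mu)} .
\]
In a smooth model, $4h_t^2$ is infinitesimally the Fisher metric. The next two lemmas control the lengths and the volumes of this geometry. The first is a version of the entropy estimates in \cite{ek,bdky}.

\begin{lemma}[Length of One Augmentation Step]\label{lem:energy}
The sequence $\delta_t=I_t-I_{t+1}$, $t\ge1$, is nonnegative and nonincreasing, and $\E h_t(X_0,X_1)^2\le2\delta_t$.
\end{lemma}

\begin{proof}
By stationarity and the Markov property, $\delta_t=I(X_1;X_{t+1}\mid X_0)$. This is nonincreasing by data processing.

Realize the first step through a source, so that $X_0-S-X_1-X_{t+1}$ is a Markov chain. Let $v_S$ be the density of $X_{t+1}$ given $S$, and let $\Phi(x)=\sqrt{p_t(x,\cdot)}$. Since $X_0$ and $X_1$ are conditionally i.i.d.,
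\[
\E h_t(X_0,X_1)^2=2\E\big\|\Phi(X_1)-\E[\Phi(X_1)\mid S]\big\|^2\le2\E\|\Phi(X_1)-\sqrt{v_S}\|^2 .
\]
The squared Hellinger distance is at most the KL divergence. Hence the right side is at most
\[
2I(X_1;X_{t+1}\mid S)=2\big(I_t-I(S;X_{t+1})\big)\le2\delta_t.\qedhere
\]
\end{proof}

\begin{lemma}[Volume of Hellinger Balls]\label{lem:balls}
For $t=2^j$, let $B_j=\{z:p_t(X_0,z)\ge p_t(X_0,X_t)\}$ and $\alpha_j=P^t(X_0,B_j)$. Then $\Pr(\alpha_j\le u\mid X_0)\le u$ for $u\ge0$, and almost surely
\[
\mu\{y:h_t(X_0,y)^2<\alpha_j/4\}\le4e^{-\iota_j}.
\]
\end{lemma}

\begin{proof}
Given $X_0$, the variable $\alpha_j$ is the upper $p$-value of $p_t(X_0,X_t)$. This gives the first claim.

If $P^t(y,B_j)\le\alpha_j/4$, the triangle inequality in $L^2(B_j,\mu)$ gives $h_t(X_0,y)\ge\sqrt{\alpha_j}/2$. By stationarity, $\int P^t(y,B_j)\,d\mu(y)=\mu(B_j)$. By Markov's inequality, the remaining points $y$ therefore have measure at most $4\mu(B_j)/\alpha_j$. Finally, $\alpha_j\ge e^{\iota_j}\mu(B_j)$ by the definition of $B_j$.
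\end{proof}

\subsection{Representation Efficiency}

An \emph{encoder} of width $d$ is a measurable map $f:\mathcal X\to\R^d$ with finite \emph{alignment cost}
\[
A(f)=\tfrac12\E\|f(X_0)-f(X_1)\|^2 .
\]
Following \cite{zhang}, we regard $f(x)$ as the mean of a Gaussian and scale its variance to one. What can be read from the representation is then $T_f=f(X)+\xi$, with independent noise $\xi\sim\mathcal N(0,\Id_d)$. The Fisher--Rao distance in this Gaussian family is Euclidean, and $A(f)$ is the mean KL divergence between the distributions assigned to the two views.

\begin{definition}[Representation Capacity]
The capacity of width $d$ is
\[
K(d)=\sup\{I(S;T_f): f:\mathcal X\to\R^d,\ A(f)\le d\}.
\]
\end{definition}

The constraint says that augmentation moves the embedding by an amount comparable to the readout noise. The definition does not refer to a training loss. It is a constrained form of the information-bottleneck trade-off that motivates \cite{zbontar,federici}.

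\begin{definition}[Information Profile]
For real $a>0$, let
\[
\Psi(a)=\E\inf_{j\ge0}\Big[\iota_j+\frac a2\log2^j\Big].
\]
\end{definition}

The infimum lies between $-\log\sum_je^{-\iota_j}2^{-aj/2}$ and $\iota_0$. By \eqref{eq:iota} the series has finite mean, so the infimum is almost surely attained, and Jensen's inequality gives
\begin{equation}\label{eq:psibounds}
\log(1-2^{-a/2})\le\Psi(a)\le I .
\end{equation}
The profile is nondecreasing and concave, and it tends to $I$ by dominated convergence. It involves no encoder and no metric on $\mathcal X$. Its decreasing increments take the place of the FIM eigenvalues in the definition of efficiency in \cite{zhang}.

\begin{definition}[Effective Dimension and Efficiency]
For $I>0$ and $0<\epsilon<1$, let $d_{\mathrm{eff}}(\epsilon)$ be the least integer $k\ge1$ with $\Psi(k)\ge(1-\epsilon)I$. If a method extracts information $F(d)$ at width $d$, its efficiency is
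\[
\eta_F(\epsilon)=\frac{d_{\mathrm{eff}}(\epsilon)}{\inf\{d:F(d)\ge(1-\epsilon)I\}} .
\]
\end{definition}

\section{Analysis of Contrastive Learning}

\subsection{The InfoNCE Objective}

For an encoder $f$, put
\[
Z_f(x)=\int e^{-\|f(x)-f(y)\|^2/2}\,d\mu(y),\qquad U(f)=\E\log\frac1{Z_f(X)},\qquad J(f)=U(f)-A(f).
\]
The quantity $-J(f)$ is the population InfoNCE loss with infinitely many negatives \cite{wangisola}. Let $Q_f(x,dy)=Z_f(x)^{-1}e^{-\|f(x)-f(y)\|^2/2}\mu(dy)$ be the softmax prediction of the second view. Then
\[
I-J(f)=\E\KL\big(P(X,\cdot)\,\|\,Q_f(X,\cdot)\big),
\]
so $J(f)$ is the part of the shared information that this prediction captures.

Let $N(d)$ be the supremum of $J(f)$ over encoders into $\R^d$. Let $N^\circ(d)$ be the supremum over encoders into a $d$-dimensional sphere in $\R^{d+1}$, of any radius. Radius $\tau^{-1/2}$ gives cosine similarity at temperature $\tau$. Thus $N^\circ(d)$ is the optimal value of the SimCLR objective \cite{chen} with $d+1$ output coordinates and a tuned temperature.

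\begin{lemma}[InfoNCE and Capacity]\label{lem:cap}
Let $f$ be an encoder of width $d$. Then $I(S;T_f)\le U(f)$. Moreover, some multiple $g$ of $f$ satisfies $A(g)\le d$ and $I(S;T_g)\ge J(f)-\kappa d$. Consequently $|K(d)-N(d)|\le\kappa d$.
\end{lemma}

\begin{proof}
The first claim is the mixture bound of \cite{kt}. Write $\mathcal N_x=\mathcal N(f(x),\Id)$. By data processing,
\[
\KL\Big(\mathcal N_x\,\Big\|\int\mathcal N_y\,d\mu(y)\Big)\le\KL\big(Q_f(x,\cdot)\|\mu\big)+\int\KL(\mathcal N_x\|\mathcal N_y)\,Q_f(x,dy)=\log\frac1{Z_f(x)} .
\]
Averaging gives $I(S;T_f)\le I(X;T_f)\le U(f)$.

For the second claim, let $H(f)$ be the entropy of the coordinatewise integer part $\lfloor f(X)\rfloor$. If $f(x)$ lies in the unit lattice cube $\square$, then
\begin{equation}\label{eq:cube}
Z_f(x)\ge e^{-d/2}\Pr(f(X)\in\square).
\end{equation}
Hence $U(f)\le H(f)+d/2$. Put $k=1+\lfloor\sqrt{A(f)/d}\rfloor$ and $g=f/k$. Then $A(g)\le d$, and
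\[
H(f)\le H(g)+d\log k\le H(g)+A(f)+d .
\]
Each coordinate of $\lfloor g(X)\rfloor-\lfloor T_g\rfloor$ is an integer with second moment at most $4$, and so has entropy at most $\kappa$. Therefore $I(X;T_g)\ge H(g)-\kappa d\ge J(f)-\kappa d$. Finally, $I(S;T_g)=I(X;T_g)-I(X;T_g\mid S)$, and convexity of the KL divergence gives $I(X;T_g\mid S)\le A(g)\le d$.
\end{proof}

In particular, a near-minimizer of the InfoNCE loss attains the capacity up to $O(d)$ after rescaling. It remains to compute their common value.

\subsection{Linking the Information Profile to the Embedding}

We begin with the upper bound. In $t$ steps, a well-aligned embedding moves a distance of order $\sqrt t$. A region of that size contains about $t^{d/2}$ distinguishable cells.

\begin{lemma}[Diffusive Spreading \cite{ball}]\label{lem:type}
For every encoder, $\E\|f(X_0)-f(X_t)\|^2\le2tA(f)$.
\end{lemma}

\begin{proof}
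For a bounded coordinate $u$, the claim reads $\langle u,(\Id-P^t)u\rangle\le t\langle u,(\Id-P)u\rangle$. This follows from $1-\rho^t\le t(1-\rho)$ on $[0,1]$. In general, truncate the coordinates, which does not increase $A$, and apply Fatou's lemma.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Let $f$ take values in $\R^d$ or in a $d$-dimensional sphere. For every point $z$ of the ambient space and every $s\ge1$,
\[
\int\frac{e^{-\|f(x)-z\|^2/(2s)}}{Z_f(x)}\,d\mu(x)\le(\kappa s)^{d/2}.
\]
\end{lemma}

\begin{proof}
In $\R^d$, inequality \eqref{eq:cube} bounds the integral by
\[
e^{d/2}\sum_{\square}\sup_{v\in\square}e^{-\|v-z\|^2/(2s)}\le e^{d/2}\big(\sqrt{2\pi s}+2\big)^d .
\]
Here the sum factors over coordinates. Each factor is at most the integral of the one-dimensional Gaussian function plus its total variation.

For a sphere, treat two closed hemispheres separately. On a hemisphere, stereographic projection $\sigma$ from the opposite pole onto the tangent plane satisfies $\|v-w\|\le\|\sigma(v)-\sigma(w)\|\le2\|v-w\|$. Preimages of unit cubes thus have diameter at most $\sqrt d$ and satisfy \eqref{eq:cube}. If $z'$ is a point of the hemisphere nearest to $z$, then $\|\sigma(v)-\sigma(z')\|\le4\|v-z\|$ on that hemisphere. The Euclidean estimate now applies with $16s$ in place of $s$.
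\end{proof}

\begin{proposition}[Upper Bound]\label{prop:upper}
If $f$ takes values in $\R^d$ or in a $d$-dimensional sphere, and $d<a\le2d$, then
\[
J(f)\le\Psi(a)+\Big(\frac d2+1\Big)\log\frac d{a-d}+\kappa d .
\]
\end{proposition}

\begin{proof}
Put $q=2^{-(a-d)/(d+2)}$, $w_j=(1-q)q^j$ and $s_j=2^j/w_j$. With the constant of Lemma~\ref{lem:pack}, define
\[
R_j=\frac{\|f(X_0)-f(X_{2^j})\|^2}{2s_j},\qquad Y_j=\frac{e^{-R_j-\iota_j}}{Z_f(X_0)\,(\kappa s_j)^{d/2}} .
\]
Lemma~\ref{lem:type} gives $\E\sum_jR_j\le\sum_jw_jA(f)=A(f)$. In $\E Y_j$, the factor $e^{-\iota_j}$ cancels the joint density, so Lemma~\ref{lem:pack} gives $\E Y_j\le1$. Hence $\E\log\sum_jw_jY_j\le0$.

For every $j$,
\begin{align*}
\log\frac1{Z_f(X_0)}&=\log(w_jY_j)+R_j+\iota_j+\frac d2\log(\kappa2^j)+\Big(\frac d2+1\Big)\log\frac1{w_j}\\
&\le\log\sum_iw_iY_i+\sum_iR_i+\Big[\iota_j+\frac a2\log2^j\Big]+\Big(\frac d2+1\Big)\log\frac1{1-q}+\kappa d ,
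\end{align*}
where the second line uses the choice of $q$. Take the infimum over $j$ and then the expectation. The claim follows from $1-q\ge(a-d)/(6d)$.
\end{proof}

For the lower bound we first embed the views in infinitely many dimensions and then project at random. The effect of the projection depends only on the volumes of balls.

\begin{lemma}[Gaussian Projection]\label{lem:proj}
Let $\Phi_0,\Phi_1,\dots$ be bounded measurable maps from $\mathcal X$ into separable Hilbert spaces. Put
\[
D(x,y)=\sum_j\|\Phi_j(x)-\Phi_j(y)\|^2\in[0,\infty],
\]
and assume $\E D(X_0,X_1)\le1$. For $0<a\le d$, define
\[
V_x(r)=\mu\{y:1+D(x,y)\le r\},\qquad M_a(x)=\sup_{r\ge1}r^{-a/2}V_x(r).
\]
If $\E\log(1/M_a(X))\ge v$, then
\[
\min\{N(d),N^\circ(d)\}\ge v-\frac d2-
\begin{cases}\log\frac d{d-a},&a<d,\\[2pt] \log(1+\max\{v,0\}),&a=d.\end{cases}
\]
\end{lemma}

\begin{proof}
Expanding in orthonormal bases, write $D(x,y)=\sum_k(\varphi_k(x)-\varphi_k(y))^2$ with bounded functions $\varphi_k$. Let $D_n$ be the $n$-th partial sum. Let $f_n=\sum_{k\le n}\varphi_k\zeta_k$, where the $\zeta_k$ are independent standard Gaussian vectors in $\R^d$. Then
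\[
\E_\zeta A(f_n)\le\frac d2,\qquad \E_\zeta Z_{f_n}(x)=\int(1+D_n(x,y))^{-d/2}\,d\mu(y).
\]
By Jensen's inequality and monotone convergence, the supremum of $J$ over bounded encoders is at least $\E\log(1/\bar Z(X))-d/2$, where
\[
\bar Z(x)=\int(1+D(x,y))^{-d/2}\,d\mu(y)=\frac d2\int_1^\infty V_x(r)\,r^{-d/2-1}\,dr .
\]
Insert $V_x(r)\le\min\{1,M_a(x)r^{a/2}\}$. For $a<d$ this gives $\bar Z\le M_a\,d/(d-a)$. For $a=d$ it gives $\bar Z\le M_d(1+\log(1/M_d))$, and we use that $u-\log(1+u)$ is convex and increasing for $u\ge0$. This proves the bound for $N(d)$.

If $f$ is bounded and $R$ is large, then $(f,\sqrt{R^2-\|f\|^2})$ takes values in a $d$-dimensional sphere. Its pairwise distances converge uniformly to those of $f$ as $R\to\infty$. The same bound therefore holds for $N^\circ(d)$.
\end{proof}

\begin{proposition}[Multiscale Hellinger Embedding]\label{prop:lower}
Let $0<\theta\le1$ and put
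\[
E_\theta=\sum_{j\ge0}2^{\theta j}\delta_{2^j},\qquad c=\frac1{1+2E_\theta},\qquad D(x,y)=c\sum_{j\ge0}2^{\theta j}h_{2^j}(x,y)^2 .
\]
Then $E_\theta\le2I$, the function $D$ satisfies the hypotheses of Lemma~\ref{lem:proj}, and
\[
\E\log\frac1{M_{\theta d}(X)}\ge\Psi(\theta^2d)-\frac d2\log(1+2E_\theta)-\kappa d .
\]
\end{proposition}

\begin{proof}
Since $\delta_t$ is nonincreasing, $2^j\delta_{2^j}\le2\sum_{2^{j-1}<t\le2^j}\delta_t$. Hence $E_\theta\le2\sum_t\delta_t\le2I$. Lemma~\ref{lem:energy} gives $\E D(X_0,X_1)\le2cE_\theta\le1$.

Put $a=\theta d$. Let $r=r(X_0)$ be the least maximizer of $r^{-a/2}V_{X_0}(r)$ over $r\in\{1,2,4,\dots\}$. It exists because this expression tends to zero. Since $V_{X_0}$ is nondecreasing,
\begin{equation}\label{eq:dyadic}
M_a(X_0)\le(2/r)^{a/2}\,V_{X_0}(r).
\end{equation}
We now find one time scale that controls this volume. Let $i\ge0$ be the least integer with $c2^{\theta i}\ge4r$. Because $c\le1\le r$, we also have $c2^{\theta i}<8r$. Let $n\ge0$ be the least integer with $\alpha_{i+n}\ge2^{-\theta n}$. The index $i$ depends only on $X_0$, so Lemma~\ref{lem:balls} gives
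\[
\Pr(n>l)\le\Pr(\alpha_{i+l}<2^{-\theta l})\le2^{-\theta l}\qquad(l\ge0).
\]
Thus $n$ is finite almost surely, and $\E n\le(1-2^{-\theta})^{-1}\le2/\theta$.

Set $j=i+n$. If $1+D(X_0,y)\le r$, then
\[
c2^{\theta j}h_{2^j}(X_0,y)^2<r\le\frac{c2^{\theta i}}4\le c2^{\theta j}\,\frac{\alpha_j}4 .
\]
Lemma~\ref{lem:balls} therefore gives $V_{X_0}(r)\le4e^{-\iota_j}$. Combining this with \eqref{eq:dyadic} and $r>c2^{\theta(j-n)}/8$, we obtain
\[
\log\frac1{M_a(X_0)}\ge\Big[\iota_j+\frac{\theta a}2\log2^j\Big]-\frac{\theta an}2\log2-\frac a2\log\frac{16}c-\log4 .
\]
The bracket is at least its infimum over all indices. Taking expectations gives the lower bound $\Psi(\theta a)-\frac a2\log(64/c)-\log4$, which implies the claim.
\end{proof}

\subsection{Optimal Efficiency of Contrastive Learning}

The two bounds combine to give the dimension law.

\begin{theorem}[Dimension Law]\label{thm:main}
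Under Assumption~\ref{as:model}, let $F$ be any of $K$, $N$ and $N^\circ$. For every width $d$,
\begin{equation}\label{eq:law}
|F(d)-\Psi(d)|\le\Big(\frac d2+1\Big)\log(2+I)+\kappa d .
\end{equation}
Moreover, for all real $0<b<d<a\le2d$,
\begin{align}
F(d)&\le\Psi(a)+\Big(\frac d2+1\Big)\log\frac d{a-d}+\kappa d,\label{eq:above}\\
F(d)&\ge\Psi(b)-\frac d2\log\big(d+I-\Psi(b)\big)-(d+1)\log\frac d{d-b}-\kappa d.\label{eq:below}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cap} it suffices to treat $N$ and $N^\circ$. Inequality \eqref{eq:above} is Proposition~\ref{prop:upper}.

For the upper half of \eqref{eq:law}, use \eqref{eq:above} with $a=d+d/(I+2)$. By \eqref{eq:psibounds}, $\Psi(d/2)\ge-2$. Concavity then gives
\[
\Psi(a)-\Psi(d)\le\frac{a-d}{d/2}\big(\Psi(d)-\Psi(d/2)\big)\le2 .
\]

For the lower half, use Proposition~\ref{prop:lower} with $\theta=1$. It allows us to apply the second case of Lemma~\ref{lem:proj} with $v=\Psi(d)-\frac d2\log(1+4I)-\kappa d$, and $v\le I$.

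For \eqref{eq:below}, put $\theta=\sqrt{b/d}$ and $\Lambda=I-\Psi(b)$. By the definition of the profile, $\Psi(b)\le I_{2^{j+1}}+\frac b2\log2^{j+1}$. Hence
\[
2^j\delta_{2^j}\le\sum_{t\le2^j}\delta_t\le I-I_{2^{j+1}}\le\Lambda+\frac b2(j+1)\log2 .
\]
Multiply by $2^{-(1-\theta)j}$ and sum over $j$. Since $1-2^{-(1-\theta)}\ge(1-\theta)/2$, we get $E_\theta\le2(\Lambda+d)/(1-\theta)^2$. Proposition~\ref{prop:lower} and the first case of Lemma~\ref{lem:proj} now give
\[
F(d)\ge\Psi(b)-\frac d2\log\frac{5(\Lambda+d)}{(1-\theta)^2}-\log\frac1{1-\theta}-\kappa d .
\]
It remains to note that $1-\theta\ge(d-b)/(2d)$.
\end{proof}

\begin{corollary}[Optimal Efficiency and Critical Dimension]\label{cor:eff}
Let $F$ be any of $K$, $N$ and $N^\circ$.
\begin{enumerate}
\item[(i)] Let $k=d_{\mathrm{eff}}(\epsilon)$, and let $\Delta$ be the right side of \eqref{eq:law} at width $k$. Then
\[
F(k)\ge(1-\epsilon)I-\Delta,\qquad F(d)<(1-\epsilon)I+\Delta\quad\text{for all }d<k.
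\]
If $(1-\epsilon)I$ is farther than $\Delta$ from $\Psi(k)$, and also from $\Psi(k-1)$ when $k>1$, then $\eta_F(\epsilon)=1$.
\item[(ii)] For any family of two-view models, define the \emph{critical dimension}
\[
m=\inf\{a>0: I-\Psi(a)\text{ is bounded over the family}\}.
\]
Then the lost information $I-F(d)$ is bounded above over the family for every width $d>m$. It is unbounded above for every width $d<m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:law} and the monotonicity of $\Psi$. For (ii), apply \eqref{eq:below} with $m<b<d$ in the first case, and \eqref{eq:above} with $d<a<\min\{m,2d\}$ in the second.
\end{proof}

The logarithm in \eqref{eq:law} is necessary, and its coefficient $\frac d2+1$ cannot be replaced by anything smaller than $\frac d2$.

\begin{proposition}[Sharpness]\label{prop:sharp}
There are models with arbitrarily large $I$ in which
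\[
\Psi(d)-F(d)\ge\frac d2\log I-\kappa d
\]
for all $d\le I/\log I$ and all $F\in\{K,N,N^\circ\}$.
\end{proposition}

\begin{proof}
Take $3$-regular graphs on $n\to\infty$ vertices whose spectral gaps are bounded below \cite{hlw}. Let $S$ be a uniform edge and let a view be a uniform endpoint of $S$. Then $P$ is the lazy random walk, its spectral gap $\gamma$ is bounded below, and $\log n-\log6\le I\le\log n$.

The Poincar\'e inequality gives $\E\|f(X)-\E f(X)\|^2\le A(f)/\gamma$. Apply Lemma~\ref{lem:pack} with $z=\E f(X)$ and $s=1/\gamma$, followed by Jensen's inequality. This gives $U(f)\le\frac d2\log(\kappa/\gamma)+A(f)/2$. Together with Lemma~\ref{lem:cap}, it shows that $F(d)\le\kappa d$.

Every possible step has probability at least $1/6$, so $\iota_j\ge\log n-2^j\log6$. Thus $\iota_j\ge\frac12\log n$ whenever $2^j\le t_0:=\log n/(2\log6)$. Using \eqref{eq:iota} for the other scales, Jensen's inequality gives
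\[
\Psi(d)\ge-\log\Big(n^{-1/2}+\sum_{2^j>t_0}2^{-jd/2}\Big)\ge-\log\big(n^{-1/2}+4t_0^{-d/2}\big).
\]
For large $n$ we have $I/4\le t_0\le I$. If $d\le I/\log I$, then $t_0^{d/2}\le\sqrt n$, and so $\Psi(d)\ge\frac d2\log(I/4)-\log5$.
\end{proof}

Two examples show what the profile measures. The first recovers the spectrum of a FIM, namely that of the augmentation. The second has no manifold structure.

\begin{example}[Gaussian Views]\label{ex:gauss}
Let $S\sim\mathcal N(0,\Id_m)$ and $X\sim\mathcal N(S,G^{-1})$. Here $G=\diag(g_1,\dots,g_m)$, with $g_1\ge\dots\ge g_m>0$, is the FIM of a view with respect to its source. For $d\le m$,
\[
\Psi(d)=\frac12\sum_{i\le d}\log(1+g_i)+O\big(m\log(2+I)\big).
\]
Indeed, coordinate $i$ of the chain has one-step correlation $r_i=g_i/(1+g_i)$, so
\[
I_t=-\frac12\sum_i\log(1-r_i^{2t})\le\frac12\sum_i\log(1+g_i/t).
\]
The upper bound follows from $\Psi(d)\le I_t+\frac d2\log t$ with a dyadic $t\in[1+g_d,2+2g_d)$. For the lower bound, the encoder $f(x)=(\sqrt{g_i}\,x_i)_{i\le d}$ has $A(f)=d$ and $I(S;T_f)=\frac12\sum_{i\le d}\log(1+g_i/2)$. Now apply \eqref{eq:law}.
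\end{example}

\begin{example}[Hierarchical Views]
Fix any real $m>0$. Let $S$ be uniform on $\{0,1\}^L$. A view resamples the last $\min\{R,L\}$ bits of $S$, where $\Pr(R\ge r)=2^{-2r/m}$ for integers $r\ge0$. We show that this family, indexed by $L$, has critical dimension $m$.

After $t=2^j$ steps the last $R_t$ bits have been resampled, where $R_t$ is the maximum of $2t$ independent copies of $\min\{R,L\}$. With $s=1/(m+2)$, subadditivity of $u\mapsto u^{1-s}$ gives
\[
\sum_yP^t(x,y)^{1-s}\le\sum_{r\ge0}2^{rs}\min\{1,2t\,2^{-2r/m}\}^{1-s}\le c_m\,t^{sm/2},
\]
where $c_m$ depends only on $m$. Since $p_1\le2^L$, the left side bounds $\E e^{s(\iota_0-\iota_j)}$. For $b>m$, Jensen's inequality yields
\[
I-\Psi(b)\le\frac1s\log\sum_jc_m2^{-js(b-m)/2},
\]
which is finite and independent of $L$.

The case $t=1$ also bounds the entropy of $P(x,\cdot)$, so $I=L\log2-O_m(1)$. For the least dyadic $t\ge L2^{2L/m}$, convexity gives $I_t\le\Pr(R_t<L)\,L\log2\le1$. Hence $\Psi(a)\le(a/m)I+O_{a,m}(\log L)$, and $I-\Psi(a)$ is unbounded for $a<m$.

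Thus width $\lfloor m\rfloor+1$ loses a bounded number of nats however deep the hierarchy is. A width $d<m$ retains at most a fraction $d/m+o(1)$ of the information.
\end{example}

\section{Analysis of Barlow Twins}

\subsection{The Barlow Twins Objective}

Call $g:\mathcal X\to\R^k$ \emph{whitened} if $g(X)$ has mean zero and identity covariance. Its cross-correlation matrix and its population Barlow Twins loss \cite{zbontar}, with weight $\lambda>0$, are
\[
C_g=\E\big[g(X_0)g(X_1)^\top\big],\qquad\mathcal L_{BT}(g)=\sum_i\big(1-(C_g)_{ii}\big)^2+\lambda\sum_{i\ne j}(C_g)_{ij}^2 .
\]
Let $\rho_k$ be the supremum of the least eigenvalue of $C_g$ over whitened $g$ of width $k$, with $\rho_k=0$ if there is no such $g$. It measures how close $C_g$ can come to the identity at that width. If $P$ is compact, the min--max principle identifies $\rho_k$ with the $k$-th eigenvalue of $P$ on centered functions. The corresponding eigenfunctions are the usual idealization of the features learned by spectral and redundancy-reduction methods \cite{haochen,balestriero}.

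\subsection{Linking the Cross-Correlation Spectrum to the Capacity}

Define
\[
\Gamma(d)=\inf_{k\ge1}\Big[\log k+\frac d2\log\frac1{1-\rho_k}\Big].
\]
We call the model \emph{homogeneous} if $P$ is compact and, for each positive eigenvalue, the sum of the squares of an orthonormal basis of its eigenspace is constant. This holds for a uniform source with additive noise on a torus, and for every finite model with a transitive group of symmetries.

The upper bound rests on a vector-valued form of the step-function approximation of Kwok et al.\ \cite{kwok}.

\begin{lemma}[Approximation by $k$ Centers]\label{lem:centers}
Suppose $\gamma=1-\rho_k>0$, and let $f:\mathcal X\to\R^n$ be an encoder. There is a set $\mathcal O\subset\R^n$ of at most $k$ points such that
\[
\E\dist(f(X),\mathcal O)^2\le36+\kappa nA(f)/\gamma .
\]
\end{lemma}

\begin{proof}
Call an open ball $B$ of radius at least $1$ \emph{slow} if some $u\in L^2(\mu)$ vanishes outside $f^{-1}(B)$ and satisfies $A(u)<\frac\gamma2\|u\|^2$.

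There are no $k+1$ disjoint slow balls. Otherwise their functions $u_i$ would have disjoint supports, so at most two differences $u_i(x)-u_i(y)$ would be nonzero for each pair $x,y$. Every nonzero $u$ in their span would then satisfy $\|u\|^2-\langle u,Pu\rangle=A(u)<\gamma\|u\|^2$. That span contains $k$ orthonormal centered functions, which contradicts the definition of $\rho_k$.

Select slow balls one at a time. Each must be disjoint from the earlier ones and have radius less than twice the infimum of the radii still available. The selection ends after at most $k$ steps. Let $\mathcal O$ be the set of centers, or any single point if no ball is slow, and write $\ell(v)=\dist(v,\mathcal O)$. Every slow ball $B(z,r)$ meets a selected ball, and the first one it meets has radius less than $2r$. Therefore
\begin{equation}\label{eq:slow}
B(z,r)\text{ is slow}\quad\Longrightarrow\quad\ell(z)<3r .
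\end{equation}

We now decompose $\ell$ into pieces supported on balls that are not slow. Let $\psi$ be the function $\prod_i\cos(\pi\sqrt n\,v_i/2)$ on the cube $\max_i|v_i|<n^{-1/2}$, extended by zero and normalized in $L^2(\R^n)$. It vanishes outside the open unit ball, and its derivative in any unit direction has norm $\pi\sqrt n/2$. For $r\in\{1,2,4,\dots\}$ and $z\in\R^n$, put
\[
a_r(v)=\dist\big(\ell(v),\,\R\setminus(4r,16r)\big),\qquad W_{r,z}(v)=a_r(v)\,r^{-n/2}\,\psi\Big(\frac{v-z}r\Big).
\]
If $W_{r,z}$ is not identically zero, then $\ell(z)>3r$, so $B(z,r)$ is not slow by \eqref{eq:slow}. For all $r$ and $z$ we thus have
\begin{equation}\label{eq:local}
\tfrac\gamma2\|W_{r,z}\circ f\|^2\le A(W_{r,z}\circ f).
\end{equation}
The function $a_r$ is $1$-Lipschitz and at most $6r$. Hence the map $v\mapsto W_{r,\cdot}(v)\in L^2(dz)$ has Lipschitz constant at most $1+3\pi\sqrt n$, and its norm at $v$ is $a_r(v)$. At each $v$, at most two of the $a_r$ are nonzero. Integrating \eqref{eq:local} over $z$ and summing over $r$ therefore gives
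\[
\frac\gamma2\,\E\sum_ra_r(f(X))^2\le\kappa nA(f).
\]
If $\ell(v)\ge6$, choose $r$ with $6r\le\ell(v)<12r$. Then $a_r(v)\ge2r\ge\ell(v)/6$. So $\ell^2\le36+36\sum_ra_r^2$ everywhere, which completes the proof.
\end{proof}

\begin{theorem}[Connection between Cross-Correlation and Capacity]\label{thm:spectral}
Let $F$ be any of $K$, $N$ and $N^\circ$. In every model,
\[
F(d)\le\Gamma(d)+\frac d2\log d+\kappa d .
\]
In every homogeneous model, also
\[
F(d)\ge\Gamma(d)-\Big(\frac d2+1\Big)\log\big(2+\Gamma(d)\big)-\kappa d .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cap} it suffices to treat $N$ and $N^\circ$. Fix $k$ with $\gamma=1-\rho_k>0$. Apply Lemma~\ref{lem:centers} to an encoder $f$, with $n=d$ or $n=d+1$. For a suitable $s=\kappa d/\gamma\ge1$, the variable $R=\dist(f(X),\mathcal O)^2/(2s)$ satisfies $\E R\le18+A(f)$. Summing Lemma~\ref{lem:pack} over the centers gives $\E[e^{-R}/Z_f(X)]\le k(\kappa s)^{d/2}$. By Jensen's inequality, after enlarging $\kappa$,
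\begin{equation}\label{eq:count}
J(f)\le\log k+\frac d2\log\frac{\kappa d}{1-\rho_k}.
\end{equation}
Minimizing over $k$ proves the upper bound.

For the lower bound we use spectral embeddings, as in \cite{lot,lyons}. Write $\Gamma=\Gamma(d)$. For $j\ge1$, let $k_j$ be the number of eigenvalues of $P$ that are at least $1-2^{-j}$, including that of the constant function. Then $\rho_{k_j}<1-2^{-j}$, so $k_j\ge e^\Gamma2^{-jd/2}$.

Let $\phi_j(x)\in\R^{k_j}$ list the corresponding orthonormal eigenfunctions, divided by $\sqrt{k_j}$. By homogeneity it is a unit vector. Moreover,
\[
\E\|\phi_j(X_0)-\phi_j(X_1)\|^2\le2^{1-j},\qquad\int\langle\phi_j(x),\phi_j(y)\rangle^2\,d\mu(y)=\frac1{k_j}.
\]
By Markov's inequality, $\mu\{y:\|\phi_j(x)-\phi_j(y)\|<1\}\le4/k_j$. Put
\[
L=\lceil3\Gamma\rceil+1,\qquad D(x,y)=\frac1{2L}\sum_{j=1}^L2^j\|\phi_j(x)-\phi_j(y)\|^2 ,
\]
so that $\E D(X_0,X_1)\le1$.

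Given $r\ge1$, choose $j$ with $2Lr\le2^j<4Lr$. If $j\le L$, then $1+D(x,y)\le r$ forces $\|\phi_j(x)-\phi_j(y)\|<1$, so $V_x(r)\le4e^{-\Gamma}2^{jd/2}$. If $j>L$, the same bound holds because its right side exceeds one. Hence $M_d(x)\le4e^{-\Gamma}(4L)^{d/2}$, and Lemma~\ref{lem:proj} completes the proof.
\end{proof}

\subsection{Efficiency of Decorrelated Features}

The width $k$ of a decorrelated representation enters Theorem~\ref{thm:spectral} through $\log k$. A cross-correlation matrix near the identity is therefore compatible with a great deal of redundancy.

\begin{corollary}[Many Features from Few Coordinates]\label{cor:bt}
Let $f$ be any encoder of width $d$, and let $0<\epsilon<1$. For every positive integer
\[
k<e^{J(f)}\Big(\frac\epsilon{\kappa d}\Big)^{d/2},
\]
there is a whitened $g$ of width $k$ that is a function of $f$ and satisfies
\[
\|C_g-\Id\|_{\mathrm{op}}\le\epsilon,\qquad\mathcal L_{BT}(g)\le k\epsilon^2\quad\text{for every }\lambda.
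\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:count} to the identity encoder in the model whose views are $f(X^A)$ and $f(X^B)$. It shows that $\rho_k>1-\epsilon$ in that model. Take a whitened $g$ with $(1-\epsilon)\Id\preceq C_g\preceq\Id$, and rotate it so that $C_g$ is diagonal.
\end{proof}

Spectral features are designed to approximate the density ratio $p_1$ by an inner product \cite{haochen}. A standard maximal-volume argument shows that this readout needs exponential width in every model.

\begin{proposition}[Bilinear Readout]\label{prop:linear}
Let $g,g':\mathcal X\to\R^d$, and suppose that $q(x,y)=1+\langle g(x),g'(y)\rangle$ is a probability density in $y$ with respect to $\mu$ for each $x$. Then the information it captures satisfies $\E\log q(X_0,X_1)\le\log(d+1)$. The efficiency of bilinear readout is therefore at most $d_{\mathrm{eff}}(\epsilon)/(e^{(1-\epsilon)I}-1)$.
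\end{proposition}

\begin{proof}
The densities $q(x,\cdot)$ span a subspace of $L^1(\mu)$ of dimension $r\le d+1$, and their closure is a compact set of densities. Choose $q_1,\dots,q_r$ in this closure to maximize the absolute value of the determinant. By Cramer's rule, each $q(x,\cdot)$ is a combination of the $q_i$ with coefficients in $[-1,1]$. Hence $q(X_0,X_1)\le\sum_iq_i(X_1)$ almost surely. The right side has mean $r$, and Jensen's inequality gives the claim.
\end{proof}

A nonlinear readout does not always help, because the leading eigenfunctions may all depend on one factor, as is well known in manifold learning \cite{goldberg}. Take $G=\diag(n^2,n)$ in Example~\ref{ex:gauss}. Then $I=\frac32\log n+O(1)$ and $K(2)\ge I-O(1)$. The eigenfunctions of $P$ are products of Hermite polynomials, with eigenvalues $r_1^ar_2^b$ for integers $a,b\ge0$. Since $r_1^k>r_2$ for $k\le n/2$, every whitened encoder of width at most $n/2$ that maximizes $\tr C_g$ depends on the first coordinate alone. Under any readout, it carries at most $\frac12\log(1+n^2)=\frac23I+O(1)$ nats about the source.

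\section{Discussion and Conclusion}

Up to a logarithmic term, the information held by a nearly invariant representation of width $d$ is determined by the augmentation chain. Each dimension can hold half a bit per doubling of the number of augmentation steps. The information that survives $t$ steps, plus $\frac d2\log t$, therefore bounds what the representation can hold. Theorem~\ref{thm:main} shows that the best such bound, chosen along each path, is attained. The encoder that attains it is a random projection of the Hellinger geometries of the chain at all time scales.

This answers the efficiency question of \cite{zhang} for the notion of intrinsic dimension given by $\Psi$. InfoNCE attains the capacity and needs only the effective dimension. The number of decorrelated, nearly invariant features measures something different: it behaves like a number of distinguishable cells, and so is exponential in the information.

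\subsection{Limitations and Future Work}

The results concern population objectives, unrestricted shared encoders, infinitely many negatives and a tuned temperature. They do not address optimization, sample size or accuracy on a particular downstream task. The law \eqref{eq:law} is informative when the information per dimension is large compared with $\log I$, and Proposition~\ref{prop:sharp} shows that this restriction cannot be removed for $\Psi$. Corollary~\ref{cor:eff} does not decide whether the loss is bounded at a width exactly equal to the critical dimension. Our statements about Barlow Twins concern whitened features; we do not characterize the unconstrained minimizers of its loss.

It would be useful to find the corresponding law for a finite batch of negatives and for two separate encoders. Estimating $\Psi$ from a sampled augmentation graph would also give a way to choose the width before training.

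\end{document}
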